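# One View Determines a Gaussian Splat Scene up to Bas-Relief

Claude

*Autonomous unpublished manuscript*

**Abstract.** Novel View Synthesis with splat regression models is an inverse problem for the radiative transfer equation. We ask how many views make its solution unique. We prove that one orthographic image of a generic scene of $k\ge 2$ Gaussian splats determines the scene, among scenes with any number of splats, up to one affine change of the depth coordinate. This is the classical bas-relief ambiguity, and in $\mathbb R^3$ it has four parameters for every $k$. Two images determine the scene outright, and one pinhole photograph determines it locally up to scale. By contrast, two $\alpha$-blended orthographic images never suffice, and X-ray imaging needs exactly $2k+1$ views in the worst case. The main tool is a decoupling theorem, valid for all Gaussian scenes, that separates opacity from depth.

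## 1 Introduction

An image has one dimension fewer than the scene it shows, and reconstruction methods usually make up the difference by taking many images. Gaussian Splatting [KKLD23] is a prominent example. Daniels and Rigollet [DR25] recently split this method into an inverse problem, a model and an optimization algorithm. Their separation suggests a question that involves no algorithm: is the forward operator injective on the model?

In the basic setting, a scene consists of a source and an extinction field,
$$f(x)=\sum_{i=1}^k w_ic_i\,\mathcal N(x;b_i,\Sigma_i),\qquad \sigma(x)=\sum_{i=1}^k w_i\,\mathcal N(x;b_i,\Sigma_i),$$
with weights $w_i>0$ and colors $c_i\in\mathbb R^p$. Write $x=(u,t)$ for pixel and depth. Under the radiative transfer equation (RTE), a distant camera records
$$I(u)=\int_{\mathbb R} f(u,t)\exp\Big(-\int_{-\infty}^t\sigma(u,t')\,dt'\Big)\,dt. \tag{1}$$

In practice (1) is replaced by $\alpha$-blending, which sees only the projections of the splats and their order. Each splat can then be shifted, stretched and sheared along the line of sight, so an image of a three-dimensional scene loses $4k$ parameters. **We show that the exact equation loses only four.**

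The reason is that Gaussians interpenetrate. Any two splats occlude each other, by an amount that depends on their relative depth. The difficulty is that (1) superposes infinitely many such interactions, and a rival scene may use extra splats to imitate them. We prove the following results.

1. One image determines a scene in general position up to bas-relief (Theorem 1). Two images determine almost every scene, and finitely many pixels are enough (Corollaries 1 and 2).
2. For arbitrary scenes, equality of images persists when opacities and depths are read at different pixels (Theorem 2).
3. One pinhole photograph determines almost every scene locally and stably, up to scale (Theorem 3).
4. For X-ray data, the sharp worst-case number of views is $2k+1$ (Proposition 1).

## 2 Related Work

**Volumetric Splatting.** The model (1) and its approximation by $\alpha$-blending go back to volume splatting [ZPBG01]. More accurate renderers for Gaussian primitives are built and evaluated in [Con+25, Cel+25]. Wang and Miller [WM26] study surface recovery through parallax across views, and Yuluo et al. [Yul+26] describe ambiguities in sparse-view Gaussian tomography. We know of no earlier single-view uniqueness theorem for (1).

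**Ambiguities in Vision and Tomography.** The bas-relief group appears in [BKY99] as an ambiguity of shaded surfaces under unknown lighting. Equation (1) is one projection of an attenuated X-ray transform with unknown source and attenuation. For general functions, this identification problem can have many solutions even when all directions are observed [Ste14].

**Projections of Mixtures.** A measure with $k$ atoms is determined by $k+1$ projections [Rén52, Hep56]. For mixtures of $k$ Gaussians in the plane, Fraiman, Moreno and Ransford [FMR24] show that $4k-1$ projections suffice and that $k$ may not. Proposition 1 closes this gap by refining their pigeonhole argument and extending their example for $k=2$. We use throughout that distinct Gaussian densities are linearly independent [YS68].

**Iterated Integrals.** Linear independence of iterated integrals is a classical subject [Che77]. The minimal-relation argument in Lemma 2 is the standard one, as in [DDMS11], and it ends with Liouville's proof that the error function is not elementary. We run it on divergent asymptotic series, which lets us handle infinite sums.

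## 3 Identifiability of Splat Scenes

We work in $\mathbb R^d=\mathbb R^{d-1}\times\mathbb R$ with $d\ge2$ and $p\ge1$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. Proofs are in the appendices.

**Definition 1** (Scenes). A *$k$-splat scene* is a measure $\mu=\sum_{i=1}^k w_i\delta_{(c_i,\rho_i)}$, where $w_i>0$, $c_i\in\mathbb R^p$, and the $\rho_i=\mathcal N(b_i,\Sigma_i)$ are distinct nondegenerate Gaussians. Its *image* $I_\mu$ is given by (1).

Up to normalization, $\mu$ is a splat measure in the sense of [DR25], $f$ is its splat model and $\sigma$ is its spatial marginal. The emitted color $f/\sigma$ is the conditional mean that appears in their introduction. Their Example 2 instead gives the emission its own splats, a variant we do not treat.

Each splat factors uniquely as
$$w_i\rho_i(u,t)=\tau_i(u)\,\phi_i(u,t),\qquad \phi_i=\partial_t\Phi_i,\qquad \Phi_i(u,t)=\Phi\Big(\frac{t-m_i(u)}{s_i}\Big).$$
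The *footprint* $\tau_i$ is a positive multiple of a Gaussian density. The *midplane* $m_i$ is affine, its gradient $\nabla m_i$ is the *tilt*, and $s_i>0$ is the *thickness*. The *gap* between two splats is the affine function
$$\ell_{ij}=\frac{m_j-m_i}{\sqrt{s_i^2+s_j^2}}.$$

A *bas-relief map* is $T(u,t)=(u,\lambda t+h(u))$, with $\lambda>0$ and $h$ affine. The scene $T\mu$ is obtained by replacing each $\rho_i$ with $T_\#\rho_i$. This fixes $\tau_i$ and sends $(m_i,s_i)$ to $(\lambda m_i+h,\lambda s_i)$. A change of variables gives $I_{T\mu}=I_\mu$.

**Definition 2** (General position). A scene with $k\ge2$ is in *general position* if:

- **(G1)** its colors are nonzero and distinct;
- **(G2)** its tilts are distinct;
- **(G3)** no two footprints are proportional, and for distinct two-element sets $\{i,j\}\ne\{i',j'\}$, the products $\tau_i\tau_j$ and $\tau_{i'}\tau_{j'}$ are not proportional and $\ell_{ij}\neq\pm\ell_{i'j'}$.

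The parameters $(w_i,c_i,b_i,\Sigma_i)_{i\le k}$ range over an open convex set $\Theta_k$ of dimension $D_k=k\big(p+\tfrac12(d+1)(d+2)\big)$. General position holds on an open subset of full measure.

### 3.1 One and Two Views

**Theorem 1** (One view). *Let $\mu$ be in general position, and let $\tilde\mu$ be any scene with any number of splats. If $I_{\tilde\mu}=I_\mu$ on a nonempty open set, then $\tilde\mu=T\mu$ for a bas-relief map $T$.*

Nothing is assumed about $\tilde\mu$, and grayscale images are allowed. Images in other directions are defined by rotating coordinates.

**Corollary 1** (Two views). *Fix two non-parallel directions. Suppose that $\mu$ is in general position for both, and that the identity is the only affine bijection preserving the measure $\sigma(x)\,dx$. Then $\mu$ is the only scene with these two images. For $k\ge2$ the hypotheses hold almost everywhere in $\Theta_k$.*

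The proof does not use that a splat has the same color in both views. The geometry is therefore also determined when colors depend on the viewing direction.

**Corollary 2** (Finitely many pixels). *Let $K\ge k$. For almost every choice of $2D_K+1$ pixels per view, Theorem 1 and Corollary 1 hold for rivals with at most $K$ splats when images are compared only at those pixels.*

For $d=p=3$ this is $26K+1$ pixels.

### 3.2 Decoupling Opacity from Depth

The pixel enters (1) through the footprints and through the midplanes. To separate the two roles, define for $\theta\in(0,\infty)^k$
$$\mathcal R_\mu(\theta;u)=\sum_i c_i\theta_i\int\phi_i\,e^{-S}\,dt,\qquad S=\sum_l\theta_l\Phi_l(u,t).$$
Then $I_\mu(u)=\mathcal R_\mu(\tau(u);u)$. Given two scenes, let $\mathcal G$ be the multiplicative group generated by their normalized footprints $g_i=\tau_i/\tau_i(0)$ and $\tilde g_a=\tilde\tau_a/\tilde\tau_a(0)$.

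**Theorem 2** (Decoupling). *Let $\mu,\tilde\mu$ be arbitrary scenes with $I_\mu=I_{\tilde\mu}$. For every homomorphism $\chi:\mathcal G\to(0,\infty)$ and every $u$,*
$$\mathcal R_\mu(\theta;u)=\mathcal R_{\tilde\mu}(\tilde\theta;u),\qquad\text{where}\quad \theta_i=\tau_i(0)\chi(g_i),\quad\tilde\theta_a=\tilde\tau_a(0)\chi(\tilde g_a).$$

Taking $\chi(g)=g(u')$ shows that the function $\mathcal R_\mu(\tau(u');u)$ of two pixels is determined by its diagonal.

This lets us send $u$ to infinity while holding the opacities fixed. The midplanes then move apart, and the limit is an $\alpha$-blend that reveals the colors and footprints. The derivative in $u$ reveals the gaps and the ratios of thicknesses.

### 3.3 Pinhole Cameras

A pinhole at $o$ records, for unit vectors $\omega$,
$$J_\mu(\omega)=\int_0^\infty f(o+t\omega)\exp\Big(-\int_0^t\sigma(o+t'\omega)\,dt'\Big)dt .$$
This is the form of the RTE in [DR25]. It is unchanged by *rescaling*, which replaces $\sigma(x)$ by $\lambda^{-1}\sigma(o+(x-o)/\lambda)$ and does the same to $f$.

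**Theorem 3** (One photograph). *Let $d\ge3$, $k\ge2$ and $o\in\mathbb R^d$. At almost every point of $\Theta_k$, the differential of $\mu\mapsto J_\mu$ has rank $D_k-1$. Near such a point, the only $k$-splat scenes with the same photograph are its rescalings. Once the scale is fixed, the parameters are locally a Lipschitz function of finitely many pixel values.*

## 4 Comparison with Other Renderers

### 4.1 Alpha Blending

**Example 1** (Two blended views never suffice). Suppose a renderer uses only the colors, the footprints and the depth order of the centers. For directions $\omega_1,\omega_2$, replace each $\Sigma_i$ by $\Sigma_i+\varepsilon_i(\omega_1\omega_2^T+\omega_2\omega_1^T)$ with $\varepsilon_i$ small. Neither footprint changes, so neither image changes. This ambiguity has $k$ parameters.

**Example 2** (Size of the depth signal). At a pixel where $m_1<\dots<m_k$, we show in Appendix C that
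$$\Big|I_\mu-\sum_i c_i(1-e^{-\tau_i})\prod_{l<i}e^{-\tau_l}\Big|\le\sum_{i<j}|c_i-c_j|\,\tau_i\tau_j\,\Phi(-\ell_{ij}). \tag{2}$$
The extra information in the RTE thus comes from overlap. It is exponentially weak for well-separated splats, so the Lipschitz constant in Theorem 3 should not be expected to be uniform.

### 4.2 X-ray Imaging

If all splats have the same known color $c\ne0$, then $I_\mu=c(1-e^{-\sum_i\tau_i})$. This is equivalent to the X-ray image $\sum_i\tau_i$, so (G1) cannot simply be deleted from Theorem 1.

**Proposition 1** (Sharp number of X-ray views). *Two positive combinations of at most $k$ Gaussians in $\mathbb R^d$ are equal if their X-ray images agree in $2k+1$ pairwise non-parallel directions. For every $k\ge1$ and $d\ge2$, this fails for some set of $2k$ directions.*

## 5 Conclusion

Under exact radiative transfer, mutual occlusion ties the depths of all the splats together, and one image leaves only a global ambiguity.

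Several questions remain open. Theorem 3 is local, and we do not know whether a photograph determines a generic scene globally. We do not know whether (G3) is needed. Condition (G2) excludes isotropic splats and can perhaps be weakened, although it cannot be deleted: if all splats share one midplane and one thickness, their common depth law can be replaced by any mixture without changing the image. Finally, the theorem depends on the mother splat, since splats with disjoint compact supports can be shifted in depth independently. It would be interesting to know which mother splats behave like the Gaussian.

## A Iterated Gaussian Integrals and Decoupling

On a small complex neighborhood of any real pixel and parameter, each splat is bounded along the ray by $Ce^{-t^2/C}$. Hence $I_\mu(u)$ and $J_\mu(\omega)$ are jointly real-analytic in pixel and parameters. In particular, images that agree on an open set agree everywhere.

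### A.1 Two lemmas in one variable

Let $\Gamma$ be the group of functions $\gamma(y)=e^{-\alpha y^2+\beta y}$ with $\alpha,\beta\in\mathbb R$, and let $\Gamma_+$ be the subset with $\alpha>0$. The group is totally ordered by growth at $+\infty$. The ratio of a smaller element to a larger one decays at least exponentially.

For a word $\mathsf w=(\gamma_1,\dots,\gamma_n)$ with letters in $\Gamma_+$, put $\mathsf w^-=(\gamma_2,\dots,\gamma_n)$ and $\gamma_{\mathsf w}=\gamma_1\cdots\gamma_n$. Define
$$[\emptyset]=1,\qquad[\mathsf w](y)=\int_y^\infty\gamma_1(y')\,[\mathsf w^-](y')\,dy'.$$
Let $\mathcal P$ be the real span of these bounded functions.

**Lemma 1.** *If $Y$ is a nondegenerate Gaussian vector in $\mathbb R^n$ and $a_1,\dots,a_n$ are affine functions of $y$, then $F(y)=\mathbb P(Y_l<a_l(y)\text{ for all }l)$ belongs to $\mathcal P$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. With $p_l$ the density of $Y_l$,
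$$F'(y)=\sum_l a_l'\,p_l(a_l(y))\,\mathbb P\big(Y_j<a_j(y)\text{ for }j\ne l\mid Y_l=a_l(y)\big).$$
If $a_l'\neq0$, then $p_l(a_l(y))$ is a multiple of an element of $\Gamma_+$. The conditional law is a nondegenerate Gaussian with constant covariance and affine mean, so the last factor lies in $\mathcal P$. Integrating from $y$ to $\infty$ finishes the proof. ∎

**Lemma 2** (No cancellation). *Let $F=\sum\kappa_{\gamma,\mathsf w}\,\gamma\,[\mathsf w]$ be a nonempty finite sum over distinct pairs $(\gamma,\mathsf w)$, with $\gamma\in\Gamma$ and nonzero real coefficients. Let $\bar\gamma$ be the largest of the products $\gamma\gamma_{\mathsf w}$. Then $F(y)\sim Cy^{-M}\bar\gamma(y)$ as $y\to+\infty$, for some $C\neq0$ and some integer $M\ge0$. In particular, the functions $\gamma[\mathsf w]$ are linearly independent.*

*Proof.* Put $h_{\mathsf w}=[\mathsf w]/\gamma_{\mathsf w}$ and $L_{\mathsf w}=-\gamma_{\mathsf w}'/\gamma_{\mathsf w}$. Then $h_\emptyset=1$ and $L_\emptyset=0$. For $\mathsf w\ne\emptyset$, the polynomial $L_{\mathsf w}$ has degree one and
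$$h_{\mathsf w}'=L_{\mathsf w}h_{\mathsf w}-h_{\mathsf w^-}. \tag{3}$$

*Asymptotic series.* Starting from $\hat h_\emptyset=1$, equation (3) has unique formal solutions $\hat h_{\mathsf w}\in\mathbb R[[1/y]]$, obtained by iterating $h\mapsto(\hat h_{\mathsf w^-}+h')/L_{\mathsf w}$. We claim that $\hat h_{\mathsf w}$ is the asymptotic expansion of $h_{\mathsf w}$. Assume this for $\mathsf w^-$. Given $N$, a long enough truncation $H$ of $\hat h_{\mathsf w}$ satisfies $H'-L_{\mathsf w}H+h_{\mathsf w^-}=O(y^{-N})$. Then $(\gamma_{\mathsf w}(h_{\mathsf w}-H))'=O(y^{-N}\gamma_{\mathsf w})$. Integrating from $y$ to $\infty$ gives $h_{\mathsf w}-H=O(y^{-N})$.

*The $\hat h_{\mathsf w}$ are linearly independent over $\mathbb R(y)$.* Otherwise, choose a nontrivial relation $\sum R_{\mathsf w}\hat h_{\mathsf w}=0$ whose maximal word length $n$ is smallest, and which has the fewest words of that length. Clearly $n\ge1$. Normalize so that $R_{\mathsf v}=1$ for some word $\mathsf v$ of length $n$. Applying $\partial_y-L_{\mathsf v}$ and using (3) gives
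$$\sum_{\mathsf w}\Big(R_{\mathsf w}'+(L_{\mathsf w}-L_{\mathsf v})R_{\mathsf w}-\sum_{\gamma\in\Gamma_+}R_{(\gamma,\mathsf w)}\Big)\hat h_{\mathsf w}=0 .$$
The word $\mathsf v$ has disappeared and no new word of length $n$ has appeared. By minimality, all the coefficients vanish.

For a word of length $n$ with $R_{\mathsf w}\ne0$, this says $R_{\mathsf w}'/R_{\mathsf w}=L_{\mathsf v}-L_{\mathsf w}$. The left side tends to zero at infinity and the right side is a polynomial, so $\gamma_{\mathsf w}=\gamma_{\mathsf v}$. Hence $\mathsf v$ is the only word of the form $(\gamma,\mathsf v^-)$ in the relation. The coefficient of $\mathsf v^-$ now gives
$$R'-LR=1,\qquad R=R_{\mathsf v^-},\quad L=L_{\mathsf v}-L_{\mathsf v^-},\quad\deg L=1 .$$
This equation has no rational solution. A complex pole of $R$ would give a pole of higher order on the left, and a nonzero polynomial $R$ would give a polynomial of positive degree. This proves the independence.

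*Conclusion.* The terms of $F$ with $\gamma\gamma_{\mathsf w}=\bar\gamma$ have distinct words, and their sum is $\bar\gamma\sum\kappa_{\gamma,\mathsf w}h_{\mathsf w}$. The second factor has a nonzero asymptotic series. All other terms are exponentially smaller than $\bar\gamma$. ∎

### A.2 Proof of Theorem 2

Expanding $e^{-S}$ gives the absolutely convergent series
$$\mathcal R_\mu(\theta;u)=\sum_{n\ge0}\frac{(-1)^n}{n!}\sum_{i_0,\dots,i_n}c_{i_0}\,\theta_{i_0}\cdots\theta_{i_n}\,\mathbb P(Z_1<Z_0,\dots,Z_n<Z_0), \tag{4}$$
where the $Z_l\sim\mathcal N(m_{i_l}(u),s_{i_l}^2)$ are independent.

Each $g\in\mathcal G$ has the form $\exp(-u^TQ_gu+\beta_g\cdot u)$ with $Q_g$ symmetric, and $Q_g\succ0$ for the generators. Define $B_g(u)$ by setting $\theta=\tau(0)$ in (4), summing the terms with $g_{i_0}\cdots g_{i_n}=g$, and subtracting the corresponding sum for $\tilde\mu$. These sums are finite, because $\operatorname{tr}Q_g$ is additive and is positive on the generators. For $\theta,\tilde\theta$ as in the theorem,
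$$\mathcal R_\mu(\theta;u)-\mathcal R_{\tilde\mu}(\tilde\theta;u)=\sum_g\chi(g)B_g(u).$$
It remains to show that every $B_g$ vanishes. We may treat one color channel at a time.

Since $\mathcal G$ is countable, for almost every $\xi\in\mathbb R^{d-1}$ its elements have distinct restrictions to the line $u=y\xi$. Fix such a $\xi\neq0$, and choose $\delta>0$ smaller than $\xi^TQ_g\xi$ for every generator $g$. Let $B_g^N$ be the part of $B_g$ with $n<N$. Truncating $e^{-S}$ after $N$ terms causes an error of at most $S^N/N!$, and in (1) we have $0\le S\le\sum_l\tau_l(u)$. Hence $I_\mu=I_{\tilde\mu}$ implies
$$\sum_g g(y\xi)\,B_g^N(y\xi)=O(e^{-\delta Ny^2})\qquad(y\to+\infty). \tag{5}$$
This sum is finite, and each $B^N_g(y\xi)$ lies in $\mathcal P$ by Lemma 1.

Suppose some $B_g(y\xi)$ contains $[\mathsf w]$ with a nonzero coefficient. For large $N$ we have $B_g^N=B_g$. By Lemma 2, the left side of (5) is then eventually at least $C_Ny^{-M_N}g(y\xi)\gamma_{\mathsf w}(y)$ in absolute value, with $C_N>0$. Since $g$ and $\mathsf w$ do not depend on $N$, this contradicts (5) for large $N$.

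Thus $B_g$ vanishes on almost every line through the origin, and so everywhere by continuity. ∎

## B Recovering the Scene from One Image

### B.1 Splats with a common tilt

A rival scene may contain splats with equal tilts, which do not separate as $u\to\infty$. The next lemma distinguishes them by making them opaque.

**Lemma 3.** *Take finitely many distinct triples $(n_a,m_a,s_a)$, with $n_a$ a positive integer, $m_a\in\mathbb R$ and $s_a>0$. Let $\theta_a$ be a positive multiple of $z^{n_a}$, and put $S(t)=\sum_a\theta_a\Phi_a(t)$ and $\pi_a(z)=\theta_a\int\phi_ae^{-S}dt$. If $\kappa_a\in\mathbb R^p$ and $\sum_a\kappa_a\pi_a(z)=O(e^{-\delta z})$ as $z\to\infty$ for some $\delta>0$, then all $\kappa_a$ are zero.*

*Proof.* For large $z$, define $t_z$ by $S(t_z)=1$. Then $t_z\to-\infty$. We first show that
$$\pi_a(z)\asymp\theta_a\Phi_a(t_z). \tag{6}$$
The lower bound follows by integrating over $t\le t_z$.

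For the upper bound, recall that $\phi_a/\Phi_a\sim|t|/s_a^2$ as $t\to-\infty$. So there is a constant $B\geq1$ with $\phi_a/\Phi_a\le B\phi_b/\Phi_b$ on $(-\infty,0]$ for all $a,b$. Since $S'/S$ is a convex combination of the $\phi_b/\Phi_b$, we get $\Phi_a(t)\le\Phi_a(t_z)S(t)^B$ on $[t_z,0]$. Monotonicity and the bound $\Phi_a\le1$ extend this to
$$\Phi_a(t)\le C\,\Phi_a(t_z)\,(1+S(t)^B)\qquad\text{for all }t\le+\infty .$$
Integrating by parts gives
$$\int\phi_ae^{-S}dt=e^{-S(\infty)}+\int\Phi_ae^{-S}S'\,dt\le C'\Phi_a(t_z),$$
which proves (6).

Put $q_a(t)=(t-m_a)^2/(2s_a^2)$. By (6),
$$\log\pi_a=n_a\log z-q_a(t_z)-\log|t_z|+O(1).$$
Pass to a sequence $z\to\infty$ along which a fixed index $*$ gives the largest term of $S(t_z)=1$. Then $n_*\log z=q_*(t_z)+\log|t_z|+O(1)$. It follows that $\pi_a\ge z^{-C}$ for every $a$, and that
$$\log\frac{\pi_a}{\pi_b}=\frac{n_a-n_b}{n_*}\big(q_*(t_z)+\log|t_z|\big)-q_a(t_z)+q_b(t_z)+O(1).$$
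If $n_a\neq n_b$, the main part is a polynomial in $t_z$ plus a nonzero multiple of $\log|t_z|$. If $n_a=n_b$ and $a\neq b$, it is a nonconstant polynomial. In both cases it tends to $\pm\infty$.

So if some $\kappa_a$ is nonzero, one term dominates $\sum_a\kappa_a\pi_a$ along the sequence. That term is not exponentially small. ∎

### B.2 Proof of Theorem 1

**Setup.** The group $\mathcal G$ is finitely generated, abelian and torsion-free. Its real homomorphisms that are positive on the generators form an open cone, which contains $g\mapsto\operatorname{tr}Q_g$. Choose an integer point of this cone outside finitely many hyperplanes. This gives a homomorphism $n:\mathcal G\to\mathbb Z$ that is positive on the generators and injective on the finite set of generators and their pairwise products.

Apply Theorem 2 with $\chi(g)=z^{n(g)}$. Writing $n_i=n(g_i)$ and $\tilde n_a=n(\tilde g_a)$, we obtain for all $z>0$ and all $u$
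$$\mathcal R_\mu(\theta;u)=\mathcal R_{\tilde\mu}(\tilde\theta;u),\qquad\theta_i=\tau_i(0)z^{n_i},\quad\tilde\theta_a=\tilde\tau_a(0)z^{\tilde n_a}. \tag{7}$$
By (G3), the $n_i$ are distinct, and so are the sums $n_i+n_j$ for $i<j$.

We restrict (7) to a generic line $u=y\xi$, and write a dot for $\partial_y$. Generic means here that distinct tilts have distinct slopes along the line, and that distinct gaps, taken from either scene, have distinct restrictions to it. By (G2), we may relabel so that $\dot m_1<\dots<\dot m_k$.

**Step 1: colors and footprints.** Group the splats of $\tilde\mu$ by tilt into layers $\Lambda_1,\dots,\Lambda_N$, in order of increasing slope. Let $\tilde P_r(z)$ be the sum of the $\tilde\theta_a$ over the first $r$ layers, and let $P_i=\theta_1+\dots+\theta_i$. Empty sums are zero.

In the integral belonging to each splat, shift $t$ by $y$ times the slope of that splat, and let $y\to+\infty$. By dominated convergence, (7) becomes
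$$\sum_{i=1}^kc_i\big(e^{-P_{i-1}}-e^{-P_i}\big)=\sum_{r=1}^Ne^{-\tilde P_{r-1}}\sum_{a\in\Lambda_r}\tilde c_a\pi_a(z). \tag{8}$$
Here $\pi_a$ is the function of Lemma 3 for the triples $(\tilde n_a,\tilde m_a(0),\tilde s_a)$, $a\in\Lambda_r$. These triples are distinct because the splats are. Also $\sum_{a\in\Lambda_r}\pi_a=1-e^{-(\tilde P_r-\tilde P_{r-1})}$.

By an *exponential sum* we mean a finite sum $\sum_P\kappa_Pe^{-P(z)}$ over real polynomials with $P(0)=0$, where $\kappa_P\in\mathbb R^p$. Distinct terms have exponentially different sizes as $z\to\infty$. Hence the representation is unique, and a bounded exponential sum equals a constant plus $O(e^{-\delta z})$.

We claim that each layer has a single color. Suppose this holds for the layers before $\Lambda_r$, so that their contribution to (8) is an exponential sum. Multiplying (8) by $e^{\tilde P_{r-1}}$ shows that the bounded function $\sum_{a\in\Lambda_r}\tilde c_a\pi_a$ is an exponential sum plus $O(e^{-\delta z})$. It therefore equals $c+O(e^{-\delta z})$ for some constant $c$, after decreasing $\delta$. Then $\sum_{a\in\Lambda_r}(\tilde c_a-c)\pi_a=O(e^{-\delta z})$, and Lemma 3 gives $\tilde c_a=c$ on $\Lambda_r$. The claim follows by induction.

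Write $\bar c_r$ for the color of $\Lambda_r$, and set $c_0=c_{k+1}=\bar c_0=\bar c_{N+1}=0$. Now (8) reads
$$\sum_{i=0}^k(c_{i+1}-c_i)e^{-P_i}=\sum_{r=0}^N(\bar c_{r+1}-\bar c_r)e^{-\tilde P_r}.$$
All coefficients on the left are nonzero by (G1), and both lists of polynomials are strictly increasing for $z>0$. So the sequence $\bar c_r$ jumps at exactly $k+1$ indices $0=r_0<\dots<r_k$. At $r_i$ we have $\tilde P_{r_i}=P_i$, and the jump is $c_{i+1}-c_i$. In particular $\bar c_1\ne0$. The same argument with $-\xi$ gives $\bar c_N\neq0$, so $r_k=N$.

Let $\mathcal C_i$ be the union of the layers $\Lambda_r$ with $r_{i-1}<r\le r_i$. These classes partition the splats of $\tilde\mu$. The class $\mathcal C_i$ has color $c_i$ and satisfies $\sum_{a\in\mathcal C_i}\tilde\theta_a=\theta_i$. Positivity of the coefficients and the choice of $n$ now give
$$\tilde c_a=c_i,\quad\tilde\tau_a=\eta_a\tau_i\quad(a\in\mathcal C_i),\qquad\eta_a>0,\quad\sum_{a\in\mathcal C_i}\eta_a=1. \tag{9}$$

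**Step 2: gaps.** Using the same shift of $t$ and differentiating,
$$\partial_y\int\phi_ie^{-S}dt=\sum_j\theta_j(\dot m_j-\dot m_i)\int\phi_i\phi_je^{-S}dt .$$
The product $\phi_i\phi_j$ equals $\phi(\ell_{ij})/\sqrt{s_i^2+s_j^2}$ times the density of
$$Z_{ij}\sim\mathcal N\Big(\frac{s_j^2m_i+s_i^2m_j}{s_i^2+s_j^2},\ \frac{s_i^2s_j^2}{s_i^2+s_j^2}\Big).$$
Therefore
$$\partial_y\mathcal R_\mu=\sum_{i<j}(c_i-c_j)\,\theta_i\theta_j\,\dot\ell_{ij}\,\phi(\ell_{ij})\,E_{ij},\qquad E_{ij}=\mathbb E\,e^{-S(Z_{ij})}. \tag{10}$$
The same formula holds for $\tilde\mu$. Pairs within one class drop out because they have equal colors. For $a\in\mathcal C_i$ and $b\in\mathcal C_j$ with $i<j$, the gap $\tilde\ell_{ab}$ is strictly increasing in $y$.

Each $E_{ij}$ and $\tilde E_{ab}$ is entire in $z$ and equals $1+O(z)$. By Lemma 1, its Taylor coefficients lie in $\mathcal P$. For a strictly increasing affine function $\ell$, the function $\phi(\ell)$ is a multiple of an element of $\Gamma_+$, and this element determines $\ell$.

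Differentiate (7) in $y$ and compare powers of $z$. By the linear independence in Lemma 2, the terms with a given gap agree separately. For the gap $\ell_{ij}$, condition (G3) leaves one term on the left:
$$(c_i-c_j)\theta_i\theta_jE_{ij}=\sum_{i'<j'}(c_{i'}-c_{j'})\theta_{i'}\theta_{j'}\sum_{\substack{a\in\mathcal C_{i'},\ b\in\mathcal C_{j'}\\ \tilde\ell_{ab}=\ell_{ij}}}\eta_a\eta_b\tilde E_{ab}. \tag{11}$$

The exponents $n_{i'}+n_{j'}$ are distinct, the color differences are nonzero, and the $\eta_a$ are positive. So the lowest power of $z$ on the right comes from a single pair $(i',j')$. Comparison with the left side shows that this pair is $(i,j)$, and that the weights $\eta_a\eta_b$ in its inner sum add up to $1$. By (9), that inner sum runs over all of $\mathcal C_i\times\mathcal C_j$. Thus
$$\tilde\ell_{ab}=\ell_{ij}\qquad(a\in\mathcal C_i,\ b\in\mathcal C_j), \tag{12}$$
first on the line and then everywhere, by the choice of $\xi$. Since (12) holds for every pair, no other pair contributes to (11), and
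$$E_{ij}=\sum_{a\in\mathcal C_i,\ b\in\mathcal C_j}\eta_a\eta_b\tilde E_{ab}. \tag{13}$$
By symmetry, (12) and (13) hold for all $i\ne j$.

**Step 3: thicknesses.** Let $i$ be the index with the smallest $n_i$, and let $j\ne i$. The coefficient of $z^{n_i}$ in $E_{ij}$ is $-\tau_i(0)\,\mathbb E\,\Phi_i(Z_{ij})$. A Gaussian computation gives
$$\mathbb E\,\Phi_i(Z_{ij})=\Phi(\kappa_{ij}\ell_{ij}),\qquad\kappa_{ij}=(1+2s_j^2/s_i^2)^{-1/2}.$$
Use $\ell=\ell_{ij}$ as a coordinate on the line. Taking this coefficient in (13) gives
$$\Phi(\kappa_{ij}\ell)=\sum_{a,a'\in\mathcal C_i,\ b\in\mathcal C_j}\eta_a\eta_{a'}\eta_b\,\Phi(\psi_{aa'b}(\ell)),$$
where $\Phi(\psi_{aa'b})=\mathbb E\,\tilde\Phi_{a'}(\tilde Z_{ab})$. Each $\psi_{aa'b}$ is affine, and $\psi_{aab}(\ell)=\tilde\kappa_{ab}\ell$ by (12).

The left side increases from $0$ to $1$ and the right side is a convex combination, so every $\psi_{aa'b}$ is strictly increasing. Differentiating in $\ell$ expresses one Gaussian density as a positive combination of Gaussian densities. These must all coincide, so $\tilde\kappa_{ab}=\kappa_{ij}$. Together with (12), this gives for all $a\in\mathcal C_i$ and $b\in\mathcal C_j$
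$$\tilde s_b=\lambda_as_j,\qquad\tilde m_b-\tilde m_a=\lambda_a(m_j-m_i),\qquad\text{where }\lambda_a=\tilde s_a/s_i .$$

Fixing $a$ shows that all members of $\mathcal C_j$ have the same midplane and thickness. By (9) they are the same Gaussian, so $\mathcal C_j$ is a singleton. Fixing $b$ shows likewise that $\mathcal C_i=\{a\}$. Hence $\tilde\mu=T\mu$ with $\lambda=\lambda_a$ and $h=\tilde m_a-\lambda m_i$. ∎

## C Remaining Proofs

**Proof of Corollary 1.** Let $\tilde\mu$ have the same images in the directions $\omega_1,\omega_2$. Theorem 1 gives affine bijections $T_1,T_2$ with $T_lx-x\in\mathbb R\omega_l$ and $\tilde\sigma=(T_1)_\#\sigma=(T_2)_\#\sigma$. Then $T_2^{-1}T_1$ preserves $\sigma$, so $T_1=T_2$. Thus $T_1x-x\in\mathbb R\omega_1\cap\mathbb R\omega_2=\{0\}$.

For the last assertion, note that almost every scene has distinct weights, and has $b_2-b_1$ as a cyclic vector of $\Sigma_2\Sigma_1^{-1}$. An affine symmetry of $\sigma$ then fixes each Gaussian. Its linear part commutes with $\Sigma_2\Sigma_1^{-1}$ and fixes $b_2-b_1$, so it is the identity. The symmetry also fixes $b_1$, so it is trivial. ∎

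**Proof of Corollary 2.** We use the following theorem of Sontag [Son02]. Let $F$ be real-analytic on $\Theta\times U$, where $\Theta\subseteq\mathbb R^D$ is open and $U$ is a connected open subset of a Euclidean space. Then for almost every $(u_1,\dots,u_{2D+1})$, any two functions $F(\vartheta,\cdot)$ and $F(\vartheta',\cdot)$ that agree at these points are equal.

Apply this to each color channel on $\Theta_K$. Scenes with fewer splats are represented in $\Theta_K$ by splitting a splat into coincident copies. ∎

**Proof of Theorem 3.** Rescaling shows that the rank is at most $D_k-1$. Suppose that this value is attained for one scene and one pinhole. By translation it is attained for every pinhole, and by analyticity of the minors it is attained at almost every scene. At such a scene, choose $D_k-1$ scalar pixel values with independent differentials. Their level set is locally a smooth curve that contains the rescalings, so it consists of them. The inverse function theorem on a transverse hypersurface gives the Lipschitz bound. It remains to find one such scene.

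*The orthographic differential.* By analyticity, the differential $\mathrm dI$ attains its maximal rank $\varrho$ on a dense open subset of $\Theta_k$. Choose a scene in this subset that is in general position. Since $d-1\ge2$, we may also require that for $i=1,2$ there is a nonempty open set $U_i$ of vectors $\xi$ with
$$\xi^TQ_{g_i}\xi<\xi^TQ_{g_l}\xi\quad\text{for all }l\ne i .$$

Take $\varrho$ scalar pixel values with independent differentials. Their level set is locally a manifold of dimension $D_k-\varrho$, and by maximality of $\varrho$ the whole image is constant on it. Theorem 1 gives $D_k-\varrho\le d+1$. Hence $\ker\mathrm dI$ is exactly the $(d+1)$-dimensional tangent space of the bas-relief orbit.

*A distant pinhole.* Put $o=(0,-1/\varepsilon)$, and index each ray by its intersection $(u,0)$ with the plane $t=0$. The photograph $J^\varepsilon(u)$ is (1) with each $\rho_i(u,t)$ replaced by
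$$\sqrt{1+\varepsilon^2|u|^2}\;\rho_i\big((1+\varepsilon t)u,t\big)\,\mathbf 1\{t>-1/\varepsilon\}.$$
For fixed $u$, Gaussian domination gives $J^\varepsilon=I+\varepsilon I_1+O(\varepsilon^2)$, and the same expansion holds for the derivatives in the parameters. Here $I_1$ is the variation of (1) under $\delta\rho_i=t\,u\cdot\nabla_u\rho_i$.

The parts of $I$ and $I_1$ that are linear in the weights are, respectively,
$$\sum_ic_i\tau_i\qquad\text{and}\qquad\sum_ic_i\,u\cdot\nabla(m_i\tau_i).$$
The remainders and their parameter derivatives are bounded by a polynomial in $u$ times $(\sum_l\tau_l)^2$.

Let $V$ be a complement of $\ker\mathrm dI$. Let $W\subset\ker\mathrm dI$ be the $d$-dimensional space of variations $\delta m_i=\lambda m_i+\zeta\cdot u$, $\delta s_i=\lambda s_i$, with $(\lambda,\zeta)\in\mathbb R\times\mathbb R^{d-1}$. Suppose $\mathrm dI(v)+\mathrm dI_1(w)=0$ with $v\in V$ and $w\in W$. Set $u=y\xi$ with $\xi\in U_i$, divide by $y^3\tau_i$, and let $y\to\infty$. The only surviving term is
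$$-2c_i\,(\xi^TQ_{g_i}\xi)\;\xi\cdot(\lambda\nabla m_i+\zeta).$$
So $\lambda\nabla m_i+\zeta=0$ for $i=1,2$. By (G2), $w=0$, and then $v=0$.

The linear maps $(v,w)\mapsto\mathrm dJ^\varepsilon(v+w/\varepsilon)$ therefore converge at every pixel to an injective map on a space of dimension $D_k-1$. Injectivity is witnessed by finitely many pixels, so it holds for small $\varepsilon$. ∎

**Proof of (2).** Fix $u$, take $\theta=\tau(u)$, and give splat $i$ the mean depth $y\,m_i(u)$. At $y=1$ the rendered value is $I_\mu(u)$, and as $y\to\infty$ it tends to the blend in (2). Integrate (10) over $[1,\infty)$ and use $0\le E_{ij}\le1$. ∎

**Proof of Proposition 1.** Suppose the difference of the two combinations is nonzero. Write it in terms of distinct Gaussians. At most $k$ coefficients are negative, and after exchanging the two combinations we may assume that some Gaussian $\rho$ has a positive coefficient.

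In each view, linear independence forces the marginal of $\rho$ to equal that of a Gaussian with a negative coefficient. One such Gaussian $\tilde\rho$ serves for three of the $2k+1$ views. The quadratic form $\Sigma-\tilde\Sigma$ then vanishes on three distinct hyperplanes, so it is zero. The vector $b-\tilde b$ is parallel to all three directions, so it is zero too. Thus $\rho=\tilde\rho$, a contradiction.

For sharpness, let $j\in\mathbb Z/2k\mathbb Z$ and take centered Gaussians with covariances
$$\Sigma_j=I_d+\frac12\left[\begin{pmatrix}\cos(\pi j/k)&\sin(\pi j/k)\\ \sin(\pi j/k)&-\cos(\pi j/k)\end{pmatrix}\oplus0\right].$$
Viewed along $(-\sin\alpha,\cos\alpha,0,\dots,0)$, the $j$th footprint has covariance $\operatorname{diag}\big(1+\tfrac12\cos(\pi j/k-2\alpha),1,\dots,1\big)$. Take $\alpha=\pi(2l+1)/(4k)$ for $l=0,\dots,2k-1$. The involution $j\mapsto2l+1-j$ preserves this covariance and reverses parity. So the sum over even $j$ and the sum over odd $j$ are different, yet they have the same X-ray images in these $2k$ directions. ∎
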